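# ON THE CONVERGENCE DOMAIN OF NEWTON-LIKE METHODS FOR EQUATIONS WITH A NONDIFFERENTIABLE TERM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the set of starting points from which the iteration

$$z_{n+1}=z_n-A(z_n)^{-1}(F(z_n)+G(z_n)),\qquad n\ge 0, \tag{1}$$

converges to a solution $x^*$ of

$$F(x)+G(x)=0. \tag{2}$$

The operators $F,G$ map a closed ball $\bar U(z^0,R)$ of a Banach space $X$ into a Banach space $Y$. Each $A(x):X\to Y$ is bounded and linear, and $A(z^0)$ is invertible. Put $H=A(z^0)^{-1}(F+G)$. We assume that there are continuous nondecreasing functions $0\le\omega_0\le\omega$ on $[0,R]$ such that

$$\|A(z^0)^{-1}(A(x)-A(z^0))\|\le\omega_0(r), \tag{3}$$

$$\|H(y)-H(x)-A(z^0)^{-1}A(x)(y-x)\|\le\int_0^{\|y-x\|}\big(\omega(r+t)-\omega_0(r)\big)\,dt \tag{4}$$

whenever $\|x-z^0\|\le r$ and $r+\|y-x\|\le R$. These are the estimates that the proofs of Chen and Yamamoto [5] and Argyros [1] draw from their separate hypotheses on $F'$ and $G$. In the notation of [1], $\omega_0=B_1$ and $\omega(t)=B_2(R,t)+k$, where $B_3(R,t)=kt$.

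Let

$$a=\|H(z^0)\|,\qquad \alpha(r)=a-r+\int_0^r\omega(t)\,dt .$$

As in the proof in [1], we suppose that the first minimum point $r^*\in(0,R]$ of $\alpha$ satisfies $\alpha'(r^*)=0$. Thus $\omega<1$ on $[0,r^*)$ and $\omega(r^*)=1$. We write $\alpha^*=\alpha(r^*)$ and

$$v(r)=\alpha(r)-\alpha^*,\qquad w(r)=1-\omega_0(r),\qquad u(r)=v(r)/w(r).$$

Building on Zabrejko and Nguen [12], the papers [5] and [1] prove that, if $\alpha(R)\le0$, then (1) converges from every point of

$$D=\bigcup_r\{z:\ \|z-z^0\|\le r,\ \|A(z)^{-1}(F(z)+G(z))\|\le u(r)\}.$$

They also show that $D$ contains the ball of radius $|\alpha^*|/2$ about $z^0$. The same radius occurs in the robust Kantorovich theorem of Ferreira and Svaiter [8] for the exact and inexact Newton methods. Further ball-convergence theorems are given in [11], the majorizing sequences are refined in [2]–[4], and regularly smooth $F$ is treated in [10]. The radius $|\alpha^*|/2$ vanishes in the critical case $\alpha^*=0$, and we know of no earlier result under (3)–(4) that avoids this.

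We enlarge $D$ under $\alpha^*\le0$ and two further conditions on the majorants:

**(A)** $w_*:=w(r^*)>0$;

**(B)** there is $\xi\in(0,1)$ such that, for all $r<r^*$ close enough to $r^*$,

$$1-\omega\big(r+\xi(r^*-r)\big)\ge(1+\xi)\,\frac{v(r)}{r^*-r}. \tag{5}$$

In [1] and [5] the function $\omega-\omega_0$ is nondecreasing. Then (A) fails only if $\omega=\omega_0$ on $[0,r^*]$, in which case (4) says that (1) is Newton's method for a differentiable operator. In particular, (A) holds whenever $k>0$.

Condition (B) holds if $1-\omega(r)\sim\Lambda(r^*-r)^\nu$ as $r\uparrow r^*$ with $\Lambda,\nu>0$, because $(1+\nu)(1-\xi)^\nu>1+\xi$ for small $\xi$. Since $B_1'>0$ in [1], it holds there as soon as $B_2(R,\cdot)$ has a finite left derivative at $r^*$. We do not know whether (B) can be omitted.

Under these conditions we prove the following, with explicit constants $\gamma,c>0$ that depend only on $\omega_0$ and $\omega$.

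- The radius $|\alpha^*|/2$ can be replaced by $(|\alpha^*|+\gamma)/2$. It is therefore bounded below up to and including the critical case.
- The bound $u(r)$ in $D$ can be replaced by $u(r)+c\sqrt{(r^*-r)v(r)}$. For affine $\omega$, this raises its order from $(r^*-r)^2$ to $(r^*-r)^{3/2}$.
- If $\|x-z^0\|\le r<r^*$ and $\|H(x)\|\le v(r)+c\sqrt{(r^*-r)v(r)}$, then (1) converges from every point within $c(r^*-r)$ of $x$.

The usual proof bounds $\|z_n-z^0\|$ by the sum of the step lengths, which leaves no margin when $\alpha^*=0$. We show instead that the iterates stay near a trajectory of $y'=-H(y)$. The idea of comparing a discrete scheme with a nonexpansive flow, at a cost of square-root size, comes from semigroup theory: see Chernoff [6], Crandall and Liggett [7] and Kobayashi [9]. The new point is that such a comparison holds for (1), although $A(x)$ need not be a derivative and may be discontinuous in $x$.

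Section 3 gives examples showing that neither the exponent $3/2$ nor the order $r^*-r$ of the width can be improved in general, and that (A) cannot be omitted. We do not claim that the constants are optimal.

## 2. Convergence Results

For $0\le r<r^*$ let

$$\sigma(r)=r^*-r,\qquad g(r)=1-\omega(r),\qquad \psi(r)=\sqrt{\sigma(r)v(r)} .$$

Then $v(r)=\int_r^{r^*}g$, which does not depend on $a$. The quotient $v/\sigma$ is nonincreasing, is at most $1$, and tends to $0$ at $r^*$. If $\alpha^*\le0$, we denote by $t^*$ the zero of $\alpha$ in $[0,r^*]$.

Let $\rho_r$ be the solution of $\rho'=v(\rho)$, $\rho(0)=r$. It is increasing and concave on $[0,\infty)$, and it tends to $r^*$ without reaching it. Hence

$$E_n(r):=r^*-\rho_r\big(n/w(r)\big)\to0\qquad(n\to\infty).$$

In the propositions and proofs we translate $z^0$ to $0$ and put

$$Tx=x-H(x),\qquad M(x)=I-A(0)^{-1}A(x).$$

For $\|x\|\le r$ and $r+\|y-x\|\le R$, conditions (3) and (4) become

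$$\|M(x)\|\le\omega_0(r),\qquad \|Ty-Tx-M(x)(y-x)\|\le\int_0^{\|y-x\|}(\omega(r+t)-\omega_0(r))\,dt. \tag{6}$$

In particular,

$$\|Ty-Tx\|\le\int_r^{r+\|y-x\|}\omega(t)\,dt. \tag{7}$$

If $\|z\|<r^*$, then $\|M(z)\|<1$. So $A(z)$ is invertible, and the successor $z^+$ of $z$ under (1) satisfies

$$z^+=Tz+M(z)(z^+-z). \tag{8}$$

We first construct the comparison trajectories. The existence and uniqueness of $x^*$ are known [5], [1]; we include the short proof.

**Proposition 1.** *Let $\alpha^*\le0$. Then (2) has exactly one solution $x^*$ in $\bar U(0,r^*)$. Every solution $x$ satisfies $\alpha(\|x\|)\ge0$, so $\|x^*\|\le t^*$.*

*If $\|x\|\le r<r^*$ and $\|H(x)\|\le\kappa v(r)$, then $y'=-H(y)$, $y(0)=x$, has a $C^1$ solution on $[0,\infty)$ with*

$$\|y(\tau)\|\le\rho_r(\tau),\qquad \|y'(\tau)\|\le\kappa v(\rho_r(\tau)),\qquad \|y(\tau)-x^*\|\le\kappa\,(r^*-\rho_r(\tau)). \tag{9}$$

*Proof.* For $\|x\|\le r\le R$, (7) applied at the center gives

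$$\|Tx\|\le a+\int_0^r\omega=r+\alpha(r)\le r+v(r). \tag{10}$$

Hence $\alpha(\|x\|)\ge0$ at each fixed point of $T$.

Applying (7) to short pieces of a segment shows that $T$ is $\omega(r)$-Lipschitz on $\bar U(0,r)$ for $r<r^*$. Also, (7) gives $T(\theta y)\to Ty$ as $\theta\uparrow1$. So $T$ is nonexpansive on $\bar U(0,r^*)$.

Write $\rho=\rho_r$. On an interval $[0,\tau_1]$ consider the equation

$$y(\tau)=e^{-\tau}x+\int_0^\tau e^{s-\tau}\,Ty(s)\,ds .$$

By (10), its right side preserves the set of continuous functions with $\|y(\tau)\|\le\rho(\tau)$. It is a contraction of that set in the supremum norm, with constant $1-e^{-\tau_1}$. As $\tau_1$ is arbitrary, we obtain the solution and the first bound in (9).

For $h>0$ the function $q(\tau)=e^\tau\|y(\tau+h)-y(\tau)\|$ satisfies

$$q(\tau)\le q(0)+\int_0^\tau\omega(\rho(s+h))\,q(s)\,ds .$$

We apply Gronwall's inequality, divide by $h$ and let $h\to0$. Since $(\log v(\rho))'=-g(\rho)$, we get

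$$\|y'(\tau)\|\le\|H(x)\|\exp\Big(-\int_0^\tau g(\rho(s))\,ds\Big)\le\kappa v(\rho(\tau))=\kappa\rho'(\tau).$$

Thus $y(\tau)$ converges to a zero of $H$ in $\bar U(0,r^*)$ and lies within $\kappa(r^*-\rho(\tau))$ of it. The choice $x=0$, $r=0$, $\kappa=1$ is admissible because $a\le v(0)$. So a zero exists.

For uniqueness let $t_0=0$ and $t_{j+1}=t_j+v(t_j)$. Then $t_j\uparrow r^*$, and $\|T^j0\|\le t_j$ by (10). If $Tz=z$ and $\|z\|\le r^*$, then (7) gives $\|z-T^j0\|\le r^*-t_j$ by induction, because $\int_{t_j}^{r^*}\omega=r^*-t_{j+1}$. Hence $z=\lim T^j0$. ∎

The next estimate is the main tool. It says that a step of (1) advances along a trajectory by the time $1/w$, provided that distances are averaged over a long time interval.

**Proposition 2.** *Let $y:[0,\infty)\to\bar U(0,r^*)$ be a $C^1$ solution of $y'=-H(y)$ with $\|y'\|\le\eta$. Let $W,d>0$, $\|z\|\le s$ and $s+d\le r^*$, and suppose that $\|z-y(\tau)\|\le d$ for $0\le\tau\le W$. Put $h=1/w(s)$. Then $hg(s+d)\le1$ and*

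$$\frac1W\int_h^{h+W}\|z^+-y(\tau)\|\,d\tau\le\big(1-hg(s+d)\big)\frac1W\int_0^W\|z-y(\tau)\|\,d\tau+\frac{\eta h^2}{W}. \tag{11}$$

*Proof.* The function $p(\tau)=\|z^+-y(\tau)\|$ is $\eta$-Lipschitz. By (8),

$$z^+-Ty=[Tz-Ty-M(z)(z-y)]+M(z)(z^+-y).$$

So on $[0,W]$, (6) yields

$$\|z^+-Ty\|\le(\omega(s+d)-\omega_0(s))\,\|z-y\|+\omega_0(s)\,p .$$

Since $y'=Ty-y$, we have, as $\varepsilon\downarrow0$,

$$z^+-y(\tau+\varepsilon)=(1-\varepsilon)(z^+-y(\tau))+\varepsilon(z^+-Ty(\tau))+o(\varepsilon).$$

Therefore $p'\le\|z^+-Ty\|-p$ almost everywhere. Note that $h(\omega(s+d)-\omega_0(s))=1-hg(s+d)$, and that this number is nonnegative. Combining the two inequalities gives

$$p+hp'\le(1-hg(s+d))\,\|z-y\|\quad\text{a.e. on }[0,W]. \tag{12}$$

Let $P(\tau)=W^{-1}\int_\tau^{\tau+W}p$. Its derivative $P'(\tau)=(p(\tau+W)-p(\tau))/W$ is $2\eta/W$-Lipschitz. Hence

$$P(h)\le P(0)+hP'(0)+\eta h^2/W .$$

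The number $P(0)+hP'(0)$ is the mean of $p+hp'$ over $[0,W]$, so (11) follows from (12). ∎

**Proposition 3.** *Let $\alpha^*\le0$ and $w_*>0$, and let (5) hold on $[r,r^*)$. Suppose that, for some $x$ and some $\kappa>0$,*

$$\|x\|\le r,\qquad \|z_0-x\|\le\frac{\xi\sigma(r)}6,\qquad \|H(x)\|\le\kappa v(r)\le V(r):=\frac13\sqrt{\xi^3w_*}\;\psi(r).$$

*Then (1) is well defined, remains in $U(0,r^*)$, and satisfies $\|z_n-x^*\|\le(\kappa+\tfrac12)E_n(r)$.*

*Proof.* Let $y$ be the trajectory of Proposition 1 that starts at $x$, and let $W=3\kappa/(\xi^2w_*)$. Starting from $\tau_0=0$, define

$$r_n=\rho_r(\tau_n),\quad \sigma_n=\sigma(r_n),\quad v_n=v(r_n),\quad h_n=\frac1{w(r_n+\xi\sigma_n/2)},\quad \tau_{n+1}=\tau_n+h_n .$$

By (9), $\|y'\|\le\kappa v_n$ on $[\tau_n,\infty)$. The hypothesis $\kappa v(r)\le V(r)$ means $9\kappa^2v(r)\le\xi^3w_*\sigma(r)$. As $v/\sigma$ is nonincreasing, it follows that

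$$W\kappa v_n\le\xi\sigma_n/3\qquad(n\ge0). \tag{13}$$

We show by induction that

$$\varepsilon_n:=\frac1W\int_{\tau_n}^{\tau_n+W}\|z_n-y(\tau)\|\,d\tau\le\frac{\xi\sigma_n}3 . \tag{14}$$

For $n=0$ we have $\varepsilon_0\le\|z_0-x\|+W\kappa v_0/2\le\xi\sigma_0/3$.

Assume (14) for some $n$. The integrand is $\kappa v_n$-Lipschitz, so (13) gives

$$\|z_n-y(\tau)\|\le\varepsilon_n+W\kappa v_n/2\le\xi\sigma_n/2\qquad(\tau_n\le\tau\le\tau_n+W). \tag{15}$$

In particular $\|z_n\|\le r_n+\xi\sigma_n/2<r^*$, and $z_{n+1}$ is defined. Apply Proposition 2 to $y(\tau_n+\cdot)$ with $d=\xi\sigma_n/2$, $s=r_n+d$ and $\eta=\kappa v_n$. By (5) and $h_nw_*\le1$,

$$\varepsilon_{n+1}\le\Big(1-(1+\xi)\frac{h_nv_n}{\sigma_n}\Big)\frac{\xi\sigma_n}3+\frac{\xi^2h_nv_n}3=\frac\xi3(\sigma_n-h_nv_n)\le\frac{\xi\sigma_{n+1}}3 .$$

The last inequality uses the concavity of $\rho_r$. This proves (14).

Finally, (15) and (9) give $\|z_n-x^*\|\le(\kappa+\frac12)\sigma_n$. Since $\tau_n\ge n/w(r)$, we have $\sigma_n\le E_n(r)$. ∎

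We now fix the constants. Under (A) and (B), choose $\bar r\in[0,r^*)$ such that (5) holds on $[\bar r,r^*)$ and $36\,v(\bar r)\le\xi^3w_*\sigma(\bar r)$. This is possible because $v/\sigma\to0$. Put

$$\hat r=\frac{\bar r+r^*}2,\qquad \gamma=v(\hat r),\qquad c=\frac{\gamma}{3r^*}. \tag{16}$$

These positive numbers are independent of $a$, of the operators and of the spaces.

**Theorem 1.** *Assume (3), (4), $\alpha'(r^*)=0$, $\alpha^*\le0$, (A) and (B).*

(i) *Equation (2) has a solution $x^*\in\bar U(z^0,t^*)$. It is the only solution in $\bar U(z^0,r^*)$, and no solution $x$ has $\alpha(\|x-z^0\|)<0$.*

(ii) *Let $r\in[0,r^*)$, and let $z_0$ satisfy one of the following conditions:*

- (D1) *$\|z_0-z^0\|\le r$ and $\|A(z_0)^{-1}(F(z_0)+G(z_0))\|\le u(r)+c\psi(r)$;*
- (D2) *$\|z_0-x\|\le c\sigma(r)$ for some $x$ with $\|x-z^0\|\le r$ and $\|H(x)\|\le v(r)+c\psi(r)$;*
- (D3) *$\|z_0-z^0\|=r\le(|\alpha^*|+\gamma)/2$ (this radius is always less than $r^*$).*

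*Then (1) is well defined, remains in $U(z^0,r^*)$ and converges to $x^*$, with*

$$\|z_n-x^*\|\le\Big(3+\frac{2c}{\xi}\sqrt{\frac{\sigma(r)}{v(r)}}\Big)E_n(r),\qquad n\ge0. \tag{17}$$

*Proof.* Part (i) is contained in Proposition 1. For (ii) we show that some iterate $z_N$ satisfies the hypotheses of Proposition 3 at a radius $r_N$. The choice of $\bar r$ and the convexity of $v$ give

$$v\le V/2\ \text{ on }[\bar r,r^*),\qquad \gamma\le\frac{v(\bar r)}2\le\frac{\xi^3w_*\sigma(\bar r)}{72},\qquad c\le\frac{\xi^3w_*}{216}. \tag{18}$$

We shall use the classical majorant step of [5] and [1], with an excess $\beta\ge0$ as in [8]. Let $s<r^*$ and $s'=s+(v(s)+\beta)/w(s)\le r^*$. If $\|z\|\le s$ and $\|z^+-z\|\le s'-s$, then (4) gives

$$\|z^+\|\le s',\qquad \|H(z^+)\|\le v(s')-v(s)+w(s)(s'-s)=v(s')+\beta. \tag{19}$$

By (3), the hypothesis on $\|z^+-z\|$ holds whenever $\|H(z)\|\le v(s)+\beta$. So the step can be repeated.

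*Case 1: (D2) with $r\ge\bar r$.* By (18), $v(r)+c\psi(r)\le V(r)$ and $c\le\xi/6$. Proposition 3 applies with $N=0$, $r_0=r$ and $\kappa=1+c\sqrt{\sigma(r)/v(r)}$.

*Case 2: (D1) with $r\ge\bar r$.* Put $\beta=c\psi(r)$, $r_0=r$ and $r_1=r+(v(r)+\beta)/w(r)$. Then $\|z_1-z_0\|\le r_1-r$. Since $v(r)\le\xi^3w_*\sigma(r)/36$ and $\psi\le\sigma$, (18) gives $r_1-r\le\xi\sigma(r)/2$. By (5),

$$v(r_1)\ge\tfrac12\xi\sigma(r)\,g(r+\xi\sigma(r))\ge\tfrac12\xi v(r).$$

Hence $\psi(r_1)\ge\frac12\sqrt\xi\,\psi(r)$, and

$$V(r_1)/2\ge\tfrac1{12}\xi^2\sqrt{w_*}\,\psi(r)\ge\beta .$$

By (19), $\|z_1\|\le r_1$ and $\|H(z_1)\|\le v(r_1)+\beta\le V(r_1)$. Proposition 3 applies with $N=1$, $x=z_1$ and

$$\kappa=1+\beta/v(r_1)\le1+2c\xi^{-1}\sqrt{\sigma(r)/v(r)} .$$

*Case 3: (D3), or one of (D1), (D2) with $r<\bar r$.* We first choose a radius $r_0\in[r,\hat r]$ with $\|z_0\|\le r_0$.

Under (D1), take $r_0=r<\bar r$. As $c\psi(r)\le\gamma$, we have $\|z_1-z_0\|\le(v(r_0)+\gamma)/w(r_0)$.

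Under (D2), take $r_0=r+c\sigma(r)\le\bar r+\gamma/3\le\hat r$. By (7),

$$\|H(z_0)\|\le v(r)+c\psi(r)+\int_r^{r_0}(1+\omega)=v(r_0)+c\psi(r)+2c\sigma(r)\le v(r_0)+\gamma .$$

Under (D3), take $r_0=r$. Since $|\alpha^*|\le v(0)\le\hat r+\gamma$, we have $(|\alpha^*|+\gamma)/2\le\hat r/2+\gamma\le\hat r$. By (10),

$$\|H(z_0)\|\le2r+\alpha(r)=v(r)+2r-|\alpha^*|\le v(r_0)+\gamma .$$

As long as $r_n<\bar r$, define $r_{n+1}=r_n+(v(r_n)+\gamma)/w(r_n)$. We have $v(r_n)-v(\bar r)\le g(r_n)(\bar r-r_n)$ and $g\le w$. Therefore

$$r_n+\gamma\le r_{n+1}\le\bar r+\frac{v(\bar r)+\gamma}{w_*}\le\hat r .$$

So there is a first $N\ge0$ with $r_N\in[\bar r,\hat r]$. Repeated use of (19) with $\beta=\gamma$ gives $\|z_N\|\le r_N$ and

$$\|H(z_N)\|\le v(r_N)+\gamma\le2v(r_N)\le V(r_N).$$

Proposition 3 applies with $x=z_N$ and $\kappa=2$.

*The estimate (17).* In every case $r_0\ge r$, and for $n<N$ we have

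$$\|z_{n+1}-z_n\|\le r_{n+1}-r_n,\qquad r_{n+1}\ge r_n+v(r_n)/w(r)\ge\rho_{r_n}(1/w(r)).$$

Thus $r_n\ge\rho_r(n/w(r))$ for $n\le N$. For $n\ge N$, Proposition 3 yields

$$\|z_n-x^*\|\le(\kappa+\tfrac12)E_{n-N}(r_N)\le(\kappa+\tfrac12)E_n(r).$$

For $n<N$, since $\kappa\ge1$,

$$\|z_n-x^*\|\le r_N-r_n+(\kappa+\tfrac12)(r^*-r_N)\le(\kappa+\tfrac12)E_n(r).$$

The bounds on $\kappa$ in the three cases now give (17). ∎

Condition (D1) covers every point of $D$ with $r<r^*$, and $r=r^*$ contributes only $x^*$. On $D$ the estimates of [1] remain valid, since they follow from (19) with $\beta=0$. The ratio of the bound in (D1) to $u(r)$ is at least $1+cw_*\sqrt{\sigma(r)/v(r)}$. It exceeds $1$ for every $r<r^*$ and tends to infinity as $r\uparrow r^*$.

## 3. Applications

Consider affine majorants

$$\omega(r)=b+Lr,\qquad 0\le b<1,\quad L>0,\quad R\ge r^*=(1-b)/L .$$

They arise when $F'$ and $G$ are Lipschitz and both $\|A(x)-F'(x)\|$ and $\|A(x)-A(z^0)\|$ have bounds affine in $\|x-z^0\|$. Here $v=L\sigma^2/2$, and (5) holds on $[0,r^*)$ with $\xi=1/3$. We may take $L\sigma(\bar r)=\min\{1-b,\,w_*/486\}$.

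If $2La\le(1-b)^2$ and $w_*>0$, Theorem 1 gives convergence from the closed ball about $z^0$ of radius

$$\frac{(1-b)^2-2La}{4L}+\frac1{16L}\min\Big\{1-b,\frac{w_*}{486}\Big\}^2 .$$

The first term is the radius of [5] and [1]. The second is numerically small, but it does not depend on $a$. Moreover $u(r)\le L\sigma(r)^2/(2w_*)$, whereas $\psi(r)=\sqrt{L/2}\,\sigma(r)^{3/2}$.

Our first two examples show that the orders in Theorem 1 are best possible for the data

$$z^0=0,\qquad \omega(r)=\tfrac12+r,\qquad \omega_0(r)=r,\qquad a=\tfrac18,\qquad R=r^*=\tfrac12 . \tag{20}$$

These data satisfy $\alpha^*=0$, (A) and (B).

**Example 1 (the exponent 3/2).** *There is a constant $C_0$ with the following property. For arbitrarily small $\sigma>0$, there are a problem in three-dimensional Euclidean space satisfying (3), (4), (20) and a point $z_0$ such that*

$$\|z_0\|=r^*-\sigma,\qquad \|H(z_0)\|\le C_0\sigma^{3/2},\qquad \|z_1-z_0\|\le C_0\sigma^{3/2},$$

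*and the iterates leave $\bar U(0,R)$.*

*The operators.* Let $X=Y=\mathbb R\times\mathbb C$ with the Euclidean norm, and let $\mathbf e=(1,0)$. Define a commutative product by

$$(p,q)\circ(p',q')=(pp'-\operatorname{Re}q\overline{q'},\ pq'+p'q).$$

Its unit is $\mathbf e$. The squared norm of this product is $p^2p'^2+(\operatorname{Re}q\overline{q'})^2+p^2|q'|^2+p'^2|q|^2$. Hence the operator $J_x:y\mapsto x\circ y$ has norm at most $\|x\|$.

Let $\varepsilon>0$ be small; all constants implied by $O(\cdot)$ below are absolute. Put

$$\lambda=4\varepsilon^2,\qquad \mu=\tfrac12-\varepsilon^2,\qquad Q(p,q)=(p,e^{100i\varepsilon}q).$$

Let $\chi(t)=t$ for $t\le2\varepsilon^2$ and $\chi(t)=4\varepsilon^2-4\varepsilon^4/t$ for $t\ge2\varepsilon^2$. The map $\Pi(\zeta)=\chi(\|\zeta\|)\zeta/\|\zeta\|$, with $\Pi(0)=0$, is $C^1$ and equals the identity on $\bar U(0,2\varepsilon^2)$. Its derivative is symmetric, with eigenvalues in $[0,1]$.

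Writing $\zeta=x-\frac12\mathbf e=(p,q)$, define

$$Tx=\tfrac12\mathbf e+Q\big(\zeta+\tfrac12\zeta\circ\zeta-\lambda\Pi(\zeta)\big)-\lambda\chi(\tfrac12)\,\mathbf e .$$

Then $T0=\frac18\mathbf e$ and

$$T'(y)=Q\big(\tfrac12I+J_y-\lambda\Pi'(y-\tfrac12\mathbf e)\big).$$

Let $Z=\{x:\|\zeta\|\le\varepsilon^2,\ q\ne0\}$. For $x\notin Z$ put $M(x)=QJ_x$. For $x\in Z$ put $f=(Q-I)\zeta$ and $\mathbf n=f/\|f\|$, a unit vector orthogonal to $\mathbf e$. Let $S$ be the rotation in the plane of $\mathbf e$ and $\mathbf n$ with $S^*\mathbf e=\mathbf e\cos\varepsilon+\mathbf n\sin\varepsilon$, and put $M(x)=\mu QS$. Finally let $F=I-T$, $G=0$ and $A=I-M$, restricted to $\bar U(0,\frac12)$.

*The hypotheses.* In both cases $\|M(x)\|\le\|x\|$. So $A(0)=I$ and (3) holds. For (4) it suffices to show that

$$\|T'(y)-M(x)\|\le\tfrac12+\|y-x\|\quad\text{whenever }\|x\|+\|y-x\|\le\tfrac12 .$$

For $x\notin Z$ this follows from the formula for $T'$. For $x\in Z$ we have $\|y-x\|\le\varepsilon^2$, hence $\|y-\frac12\mathbf e\|\le2\varepsilon^2$, and

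$$\|T'(y)-M(x)\|\le|1-\lambda-\mu e^{i\varepsilon}|+2\varepsilon^2\le\sqrt{(\tfrac12-3\varepsilon^2)^2+\tfrac12\varepsilon^2}+2\varepsilon^2\le\tfrac12 .$$

*One step.* Let $x\in Z$ lie in the ball, with $|q|\ge\varepsilon^2/4$. Write $\Delta=x^+-x=(p^+-p,\,q^+-q)$. We have

$$25\varepsilon^3-O(\varepsilon^5)\le\|f\|\le100\varepsilon^3,\qquad \|Tx-x-f\|\le(4+\tfrac12+16)\varepsilon^4\le21\varepsilon^4 .$$

As $I-M(x)=\frac12I+O(\varepsilon)$, it follows that $\Delta=2f+O(\varepsilon^4)$. Thus $q^+=(2e^{100i\varepsilon}-1)q+O(\varepsilon^4)$. Since $|2e^{100i\varepsilon}-1|=1+O(\varepsilon^2)$, there is an absolute constant $C\ge1$ with

$$\big||q^+|-|q|\big|\le C\varepsilon^4 . \tag{21}$$

Next take the inner product of $\Delta=Tx-x+\mu QS\Delta$ with $\mathbf e$. This gives

$$(1-\mu\cos\varepsilon)(p^+-p)=\langle\mathbf e,Tx-x\rangle+\mu\sin\varepsilon\,\langle\mathbf n,\Delta\rangle\ge(-21+25)\varepsilon^4-O(\varepsilon^5).$$

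For small $\varepsilon$ we conclude that

$$p^+-p\ge\varepsilon^4 . \tag{22}$$

*The orbit.* Write $z_n=\frac12\mathbf e+(p_n,q_n)$. Take $p_0=-\varepsilon^2/(8C)$ and $q_0=\varepsilon^2/2$, and let $N=\lfloor1/(4C\varepsilon^2)\rfloor$. Suppose that $z_0,\dots,z_N$ all lie in $\bar U(0,\frac12)$, so that $p_n\le0$. By (21), (22) and induction, for $n\le N$,

$$p_n\ge p_0+n\varepsilon^4,\qquad \big||q_n|-\varepsilon^2/2\big|\le nC\varepsilon^4\le\varepsilon^2/4,\qquad z_n\in Z .$$

But then $p_N\ge\varepsilon^2/(8C)-\varepsilon^4>0$, a contradiction. So the iterates leave the ball.

Finally, $\sigma=\frac12-\|z_0\|=\varepsilon^2/(8C)+O(\varepsilon^4)$. Both $\|H(z_0)\|$ and $\|z_1-z_0\|$ are $O(\varepsilon^3)=O(\sigma^{3/2})$, as required.

**Example 2 (the width).** *For the data (20) and any $r\in[\frac38,\frac12)$, the width $c\sigma(r)$ in (D2) cannot be replaced by $\frac34\sigma(r)$.*

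On $\mathbb R^2$ with the norm $|p|+|q|$ let

$$F(p,q)=\big(p-\tfrac18-\tfrac12p^2,\ q-pq-\tfrac12q|q|\big),\qquad G(p,q)=\tfrac12(-p,q),\qquad A=F'.$$

Here $F'(0)=I$, $F'$ is $1$-Lipschitz and $G$ is $\frac12$-Lipschitz. So (3), (4) and (20) hold. The point $x=(r,0)$ satisfies $\|H(x)\|=v(r)$.

Start at $z_0=(r,\frac34\sigma(r))$, and write $z_n=(\frac12-\sigma_n,q_n)$. While the iterates are in the ball,

$$\sigma_{n+1}=\sigma_n-\delta_n,\qquad \delta_n=\frac{\sigma_n^2}{1+2\sigma_n}\le\frac{\sigma_n}8,\qquad q_{n+1}=-q_n\,\frac{1+|q_n|-2\delta_n}{1+2\sigma_n-2|q_n|}.$$

The last fraction is at least $1$ when $3|q_n|\ge2\sigma_n+2\delta_n$. By induction, $|q_n|\ge\frac34\sigma_0$. If the iterates stayed in the ball, we would have $|q_n|\le\sigma_n\to0$. Hence they leave it.

**Example 3 (condition (A)).** *Without (A), there need not be any ball about $z^0$ from which (1) converges.*

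Let $X=Y=\ell^1$, with unit basis vectors labelled $e_i,f_i$ for $i\ge0$. Define a symmetric bilinear map $B$ of norm $1$ by

$$B(e_i,e_i)=e_{i+1},\qquad B(e_i,f_i)=f_{i+1},\qquad B(f_i,f_i)=-f_{i+1},$$

and, for $i<j$,

$$B(e_i,e_j)=e_j,\qquad B(e_i,f_j)=B(f_i,f_j)=f_j,\qquad B(f_i,e_j)=0 .$$

Take $F(x)=x-\frac12e_0-\frac12B(x,x)$, $G=0$, $A=F'$ and $z^0=0$. Then (3) and (4) hold with $\omega(r)=\omega_0(r)=r$ and $R=r^*=1$. We have $\alpha^*=0$ and (B) holds, but $w_*=0$.

Iteration (1) reads $z^+=\frac12e_0+B(z,z^+)-\frac12B(z,z)$. The orbit of $0$ is $x_n=\sum_{i<n}2^{-i-1}e_i$. For another orbit $z_n=x_n+y_n$, subtraction gives

$$y_{n+1}=B(z_n,y_{n+1})+B(y_n,x_{n+1}-x_n)-\tfrac12B(y_n,y_n).$$

If $y_n=2^{-n}\theta_nf_n$ with $0<\theta_n<1$, then $\|z_n\|<1$, and the unique solution is $y_{n+1}=2^{-n-1}\theta_{n+1}f_{n+1}$ with

$$\theta_{n+1}=\theta_n\,\frac{1+\theta_n}{1-\theta_n}.$$

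The successive preimages of $1$ under this map in $(0,1)$ decrease to $0$. So there are arbitrarily small $\theta_0>0$ for which $\theta_N=1$ for some $N$. Then $F'(z_N)f_{N+1}=0$, and the iteration started at $z_0=\theta_0f_0$ breaks down.
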